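# On survivable network polyhedra of series–parallel graphs when no connectivity type equals one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a graph in which each node $v$ has a nonnegative integer type $r(v)$. A subgraph is survivable if it joins any two nodes $v,v'$ by $\min\{r(v),r(v')\}$ edge-disjoint paths. Kerivin and Mahjoub proved that the trivial and cut inequalities describe the polytope of survivable subgraphs when $G$ is series–parallel and all types are even. We replace the parity hypothesis by the weaker one that no type equals 1. The polytope is then the projection of an explicit system with $|V|-1$ additional variables, which reduces to the cut inequalities for even types. The description stays exact under arbitrary integer bounds on the edge multiplicities and gives a polynomial time algorithm. It is exact for all types and all bounds if and only if $G$ is outerplanar. For series–parallel graphs with unrestricted types, we give a different extended formulation of the 0–1 polytope, of polynomial size.

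*Keywords:* Survivable network; Polyhedron; Orientation; Series–parallel graph; Extended formulation

## 1. Introduction

A communication network withstands link failures if its important sites are joined by several disjoint routes. The importance of a site is commonly expressed by a *connectivity type*. Given a graph $G=(V,E)$ with edge weights and types $r\in\mathbb Z_+^V$, the *survivable network design problem* (SNDP) asks for a minimum-weight subgraph with $\min\{r(v),r(v')\}$ edge-disjoint paths between any two nodes $v,v'$.

Kerivin and Mahjoub [13] described the associated polytope for series–parallel graphs and even types, and observed that their inequalities do not suffice for odd types. In this paper we describe the polytope for series–parallel graphs and any mixture of the types $0,2,3,4,5,\dots$.

### 1.1. Complexity

The SNDP contains the Steiner tree problem and is therefore NP-hard. On series–parallel graphs, linear time algorithms are due to Winter [21] for types in $\{0,2\}$ and to Raghavan [19] for types in $\{0,1,2\}$. The theorem of [13] gives a polynomial time algorithm for even types.

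### 1.2. Formulation

Fix a node $s$ of maximum type, called the *root*. For $\emptyset\ne S\subseteq V\setminus\{s\}$, let $r(S)=\max_{v\in S}r(v)$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. By Menger's theorem, a vector $x\in\mathbb Z_+^E$ of edge multiplicities is *survivable* if and only if it satisfies the *cut inequalities*
$$x(\delta(S))\ge r(S)\qquad\text{for all }\emptyset\ne S\subseteq V\setminus\{s\}. \tag{1.1}$$
Let $P(G,r)$ be the convex hull of the survivable vectors, and $\mathrm{SNDP}(G,r)$ that of the survivable 0–1 vectors.

We strengthen (1.1) using a free variable $\pi(v)$ for each $v\neq s$. Let $\varepsilon(S)\in\{0,1\}$ be the parity of $r(S)$, and consider
$$x(\delta(S))\ge r(S)+|\pi(S)-\varepsilon(S)|\qquad\text{for all }\emptyset\ne S\subseteq V\setminus\{s\}. \tag{1.2}$$
Let $Q^*(G,r)$ be the set of $x\in\mathbb R_+^E$ for which some $\pi$ satisfies (1.2). If all types are even, one may take $\pi=0$, so $Q^*(G,r)$ is given by nonnegativity and (1.1).

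### 1.3. The polytope SNDP(G,r)

On series–parallel graphs, the trivial inequalities $0\le x\le1$ and the cut inequalities were shown to describe $\mathrm{SNDP}(G,r)$ for $r\equiv2$ [15], for types in $\{0,2\}$ [1], for types in $\{0,k\}$ with $k$ even [6], and finally for all even types [13, Theorem 8].

Less is known for odd types. For uniform odd types, Chopra [3] described $P(G,r)$ on outerplanar graphs, and Didi Biha and Mahjoub [5] treated series–parallel graphs. Barbato et al. [2] later studied box-total dual integrality in the uniform case. For types in $\{0,1\}$, the directed cut formulation is exact on series–parallel graphs, by work of Prodon et al. [18] and Goemans [12]. For types in $\{1,2\}$, Didi Biha et al. [4] gave sufficient conditions for partition inequalities to complete the description. We know of no earlier description for nonuniform types that include an odd value $k\ge3$, even for types in $\{0,k\}$.

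System (1.2) is a directed cut formulation in which $\pi(v)$ stands for the indegree minus the outdegree of $v$. The idea of strengthening the SNDP by orientations is not new. Magnanti and Raghavan [14] developed it for requirements that are even or equal to 1, using the orientation theorem of Nash-Williams [17]. For larger odd types, (1.2) is not valid in general graphs, so we must prove both its validity and its completeness.

### 1.4. Contents of the paper

Section 2 proves that (1.2) is valid on series–parallel graphs and presents the main result, Theorem 5. In particular, if $G$ is series–parallel and no type equals 1, then
$$P(G,r)=Q^*(G,r),\qquad \mathrm{SNDP}(G,r)=Q^*(G,r)\cap[0,1]^E .$$
The proof rests on three claims, which are established in Section 3. Section 4 gives a description in the edge variables alone and an algorithm. It also shows that the restriction on type 1 cannot simply be dropped, and treats the remaining instances by another formulation. Section 5 contains concluding remarks.

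### 1.5. Definitions and notations

Graphs are finite and loopless, and may have parallel edges. A graph is *series–parallel* if it has no $K_4$ minor. It is *outerplanar* if it has no $K_4$ or $K_{2,3}$ minor. A *2-tree* is built from $K_2$ by repeatedly adding a node adjacent to both ends of an edge. We write
$$A(S)=\lceil r(S)/2\rceil,\qquad B(S)=\lfloor r(S)/2\rfloor,$$
and $A(v),B(v)$ when $S=\{v\}$. In a connected graph, a nonempty set $S\subseteq V\setminus\{s\}$ is called a *bond* if $S$ and $V\setminus S$ both induce connected subgraphs.

## 2. The SNDP(G,r) on series–parallel graphs

We use the following standard facts [7,8,20].

**Lemma 1.** *Let $G$ be series–parallel with at least two nodes.*

(a) *At least two nodes of $G$ have at most two neighbors.*

(b) *Edges can be added to $G$ so that its underlying simple graph becomes a 2-tree, which is outerplanar if $G$ is. The resulting graph is 2-connected if $|V|\ge3$. For any of its edges $ss'$, it can be built from single edges by series and parallel compositions, with poles $s,s'$.*

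### 2.1. Structural properties of Q*(G,r)

Given $(x,\pi)$, put
$$\mathrm{in}(S)=\tfrac12\big(x(\delta(S))+\pi(S)\big),\qquad \mathrm{out}(S)=\tfrac12\big(x(\delta(S))-\pi(S)\big).$$
Then (1.2) is equivalent to
$$\mathrm{in}(S)\ge A(S),\qquad \mathrm{out}(S)\ge B(S). \tag{2.1}$$

Replace each edge by two opposite arcs. A real vector $y$ on these arcs *represents* $(x,\pi)$ if $x(e)$ is the sum of $y$ over the two arcs of $e$, and $\pi(v)$ is the $y$-value entering $v$ minus the $y$-value leaving $v$. In that case, $\mathrm{in}(S)$ and $\mathrm{out}(S)$ are the $y$-values of the arcs entering and leaving $S$.

Every solution of (2.1) with $x\ge0$ is represented by some $y\ge0$. Indeed, $|\pi(S)|\le x(\delta(S))$ for all $S$. By Gale's theorem [11], there is an antisymmetric flow $\xi$ with $|\xi|\le x$ and net inflow $\pi(v)$ at each $v\ne s$. Take $y=(x+\xi)/2$.

The next theorem shows that (2.1) is valid. With floors in both directions, it holds in every graph [17]. Its analogue for uniform requirements follows from the inequalities of [5] and Frank's orientation theorem [9,10].

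**Theorem 2.** *Let $G$ be series–parallel, let $s\in V$, and let $\lambda(v)$ be the maximum number of edge-disjoint $s$–$v$ paths. Then $G$ has an orientation in which, for every $v\ne s$, there are $\lceil\lambda(v)/2\rceil$ arc-disjoint paths from $s$ to $v$, and there are $\lfloor\lambda(v)/2\rfloor$ arc-disjoint paths from $v$ to $s$.*

**Proof.** We use induction on $|V|$, the case $|V|=1$ being trivial. Put $\lambda(s)=\infty$. Choose $v\ne s$ with at most two neighbors. If $v$ is isolated, delete it. Otherwise, let $v$ be joined to $p$ by $t+d$ edges and to $q$ by $t$ edges, where $d\ge0$. Put $M=\min\{2t,\lambda(q)\}$. If $p$ is the only neighbor, take $t=M=0$.

Let $G'$ be obtained from $G-v$ by adding $t$ edges $pq$. It is series–parallel. Moving $v$ to the side of $p$ never increases a cut of $G$. Hence $\lambda$ is unchanged in $G'$, and $\lambda(v)\le\lambda(p)$. Moving $v$ to the side of $q$ increases a cut by at most $d$, and $v$ has degree $2t+d$. Hence $\lambda(v)\le M+d$.

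Orient $G'$ by induction, and replace each added arc by a directed path through $v$. Of the remaining $d$ edges $pv$, direct
$$d^+=\lceil (M+d)/2\rceil-\lceil M/2\rceil$$
towards $v$, and the other $d^-=\lfloor (M+d)/2\rfloor-\lfloor M/2\rfloor$ away from $v$. All nodes other than $v$ have the required paths without using these $d$ edges.

Let $v\in S\subseteq V\setminus\{s\}$. The number of arcs entering $S$ is at least

- $\lceil\lambda(p)/2\rceil$ if $p\in S$;
- $\lceil\lambda(q)/2\rceil+d^+$ if $p\notin S$ and $q\in S$;
- $t+d^+$ otherwise.

Each bound is at least $\lceil\lambda(v)/2\rceil$. The same count, with floors and $d^-$, applies to the arcs leaving $S$. Menger's theorem completes the proof. □

**Lemma 3.** *If $G$ is connected and (2.1) holds for all bonds, then it holds for all nonempty $S\subseteq V\setminus\{s\}$.*

**Proof.** Suppose first that $S$ induces a connected subgraph. Let $C_0,\dots,C_k$ be the components of $G-S$, with $s\in C_0$. The sets $S'=V\setminus C_0$ and $C_1,\dots,C_k$ are bonds, and
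$$\mathrm{in}(S)=\mathrm{in}(S')+\sum_{i\ge1}\mathrm{out}(C_i)\ge A(S')\ge A(S).$$
The inequality for $\mathrm{out}(S)$ follows in the same way. For a general $S$, sum over its components. □

From now on, a *cut* is the *in-cut* or the *out-cut* of a bond $S$, that is, the set of arcs entering or leaving $S$. It is *tight* if its inequality in (2.1) holds with equality.

For an ordered pair $(p,q)$ of distinct nodes, a cut is *at $q$* if its bond contains $q$ but not $p$. Cuts at $p$ are defined symmetrically. In-cuts at $q$ and out-cuts at $p$ are *forward*. Out-cuts at $q$ and in-cuts at $p$ are *backward*.

**Lemma 4.** *Let $G$ be connected and $x\in Q^*(G,r)$. Among the vectors $\pi$ satisfying (2.1), choose one with the fewest tight cuts. Then a pair $(p,q)$ has a tight forward cut if and only if it has a tight backward cut.*

**Proof.** By symmetry, suppose that some forward cut is tight and no backward cut is. Increase $\pi(q)$ and decrease $\pi(p)$ by $\eta>0$, omitting any change at $s$. Forward cuts gain $\eta/2$, backward cuts lose $\eta/2$, and other cuts are unchanged. For small $\eta$, the new vector is feasible by Lemma 3 and has fewer tight cuts, a contradiction. □

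### 2.2. The main theorem

**Theorem 5.** *Let $G$ be series–parallel, and suppose that one of the following holds:*

(i) *no node has type 1;*

(ii) *all types are at most 1;*

(iii) *$G$ is outerplanar.*

*Then, for all $\ell\in\mathbb Z_+^E$ and $u\in(\mathbb Z_+\cup\{\infty\})^E$,*
$$\{x\in Q^*(G,r):\ell\le x\le u\}=\operatorname{conv}\{x\in\mathbb Z^E: x\text{ is survivable},\ \ell\le x\le u\}. \tag{2.2}$$

Case (i) contains Theorems 8 and 14 of [13]. Case (ii) is essentially the known Steiner case [12,18], and is included because the same proof covers it.

**Proof.** We may assume that $|V|\ge2$. By adding edges with $\ell=u=0$, we may also assume that $G$ is as in Lemma 1(b).

Let $x$ be survivable. Apply Theorem 2 to the graph with $x(e)$ copies of each edge $e$. The orientation gives a solution of (2.1). This proves the inclusion $\supseteq$ in (2.2).

The left side of (2.2) is a rational polyhedron in $\mathbb R^E_+$ whose integer points are survivable. It therefore suffices to show that each of its extreme points $x$ is integral. Fix such an $x$, choose $\pi$ as in Lemma 4, and let $y\ge0$ represent $(x,\pi)$. We shall construct an integer arc vector that has the same value as $y$ on every tight cut. This vector need not be feasible or nonnegative.

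Fix a binary series–parallel decomposition of $G$ with poles $s,s'$. The graphs occurring in it are called *pieces*. If $H$ is a piece with poles $p,q$, let $H^\circ=V(H)\setminus\{p,q\}$. The words forward and backward then refer to $(p,q)$. For a cut $C$, let $y_H(C)$ be the $y$-value of the arcs of $C$ that belong to $H$.

A *rounding map* is a function $\psi:\mathbb R\to\mathbb Z$ with $\psi(h+1)=\psi(h)+1$ for all $h$. Its values on different classes modulo $\mathbb Z$ can be chosen independently. The function $\psi^*(h)=-\psi(-h)$ is also a rounding map, and
$$\psi(h)+\psi^*(h')=h+h'\qquad\text{whenever }h+h'\in\mathbb Z. \tag{2.3}$$
A *$\psi$-rounding* of a piece $H$ is an integer vector $\hat y$ on the arcs of $H$ with the following properties.

- **(R1)** If $e\in E(H)$ and $x(e)\in\mathbb Z$, the values of $\hat y$ on the two arcs of $e$ sum to $x(e)$.
- **(R2)** $\hat y(C)=y(C)$ for every tight cut $C$ whose bond is contained in $H^\circ$.
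- **(R3)** $\hat y_H(C)=\psi(y_H(C))$ for every tight forward cut, and $\hat y_H(C)=\psi^*(y_H(C))$ for every tight backward cut.

The following claims are proved in Section 3.

**Claim 1.** *A single edge has a $\psi$-rounding for every $\psi$.*

**Claim 2.** *If $H$ is the series composition of $H_1$ and $H_2$, then $\psi$-roundings of $H_1$ and $H_2$ together form a $\psi$-rounding of $H$.*

**Claim 3.** *Let $H$ be the parallel composition of $H_1$ and $H_2$. For every $\psi$ there are rounding maps $\psi_1,\psi_2$ such that*
$$\psi_1(y_{H_1}(C))+\psi_2(y_{H_2}(C))=\psi(y_H(C))$$
*for every tight forward cut $C$, and the same identity holds with $\psi_1^*,\psi_2^*,\psi^*$ for every tight backward cut.*

In a parallel composition, a bond contained in $H^\circ$ lies in $H_1^\circ$ or in $H_2^\circ$. Thus, in Claim 3, a $\psi_1$-rounding of $H_1$ and a $\psi_2$-rounding of $H_2$ form a $\psi$-rounding of $H$. By induction, every piece has a $\psi$-rounding for every $\psi$.

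Let $\hat y$ be a $\psi$-rounding of $G$ for $\psi(h)=\lfloor h\rfloor$. A tight cut either has its bond in $G^\circ$, or is a cut at $s'$ with an integer value. By (R2) and (R3), $\hat y(C)=y(C)$ in both cases.

Let $\hat y$ represent $(\hat x,\hat\pi)$. For small $\eta>0$, both points
$$(x,\pi)\pm\eta(\hat x-x,\hat\pi-\pi)$$
satisfy (2.1) for all bonds, and hence for all sets by Lemma 3. They satisfy the bounds by (R1). As $x$ is extreme, $x=\hat x$, so $x$ is integral. □

## 3. Proofs of the claims

We keep the notation of the proof of Theorem 5.

**Proof of Claim 1.** For an edge with poles $p,q$, set $\hat y(p,q)=\psi(y(p,q))$ and $\hat y(q,p)=\psi^*(y(q,p))$. Then (R1) follows from (2.3), (R2) is vacuous, and (R3) holds by definition. □

**Proof of Claim 2.** Let $H_1$ have poles $p,v$ and let $H_2$ have poles $v,q$. Property (R1) is clear.

Let $S$ be a bond containing exactly one of $p,q$. It separates the poles of exactly one $H_i$. Since $S$ and its complement are connected, the other piece lies entirely inside or entirely outside $S$. A cut of $S$ thus meets only $H_i$, and has the same direction for $H_i$ as for $H$. This gives (R3).

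Now let $S\subseteq H^\circ$ be the bond of a tight cut. If $v\notin S$, then $S$ lies in some $H_i^\circ$, and (R2) is inherited. If $v\in S$, the cut is forward for one piece and backward for the other. Its two parts have an integer sum, so (R2) follows from (R3) for the two pieces and (2.3). □

### 3.1. Tight cuts at the poles of a parallel piece

Let $H$ be the parallel composition of $H_1,H_2$, with poles $p,q$. Let $H_0$ consist of the nodes $V\setminus H^\circ$ and the edges outside $H$, and put $H_0^\circ=V\setminus V(H)$. For $j=0,1,2$, let $\mathrm{in}_j(X)$ and $\mathrm{out}_j(X)$ be the $y$-values of the arcs of $H_j$ entering and leaving $X$.

Suppose that $q\ne s$. Among the sets $X$ with $q\in X\subseteq(H_j^\circ\cup\{q\})\setminus\{s\}$, let $X_j$ minimize $\mathrm{in}_j$ and let $Y_j$ minimize $\mathrm{out}_j$. Put
$$f_j=\mathrm{in}_j(X_j),\qquad g_j=\mathrm{out}_j(Y_j),\qquad t_j=f_j+g_j,$$
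$$f=f_1+f_2,\qquad g=g_1+g_2,\qquad t=t_1+t_2,\qquad I_q=f_0+f,\qquad J_q=g_0+g.$$
Thus $I_q$ and $J_q$ are the minima of $\mathrm{in}$ and $\mathrm{out}$ over all sets that contain $q$ and avoid $p$ and $s$. All these numbers are nonnegative, and
$$t_0+t_1+t_2=I_q+J_q. \tag{3.1}$$

Exchanging $p$ and $q$ defines $I_p,J_p$. This exchange swaps forward with backward and $f_i$ with $g_i$ for $i=1,2$, and it preserves $t_1,t_2$. Every statement below therefore has a symmetric version. There are no cuts at a pole equal to $s$, and $I,J$ are neither defined nor used at such a pole.

For each tight cut, with bond $S$, fix a *witness* $z\in S$ with $r(z)=r(S)$. Consider a tight in-cut at $q$. If $z\notin H_j^\circ$, replacing $S\cap V(H_j)$ by $X_j$ gives a set that still contains $z$. Tightness then forces $\mathrm{in}_j(S)=f_j$. Hence
$$\mathrm{in}_j(S)=\begin{cases}f_j&\text{if }z\notin H_j^\circ,\\ f_j-I_q+A(z)&\text{if }z\in H_j^\circ.\end{cases} \tag{3.2}$$
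For a tight out-cut at $q$, the same formula holds with $\mathrm{out}_j,g_j,J_q,B(z)$.

**Lemma 6.** *Suppose that $s\notin\{p,q\}$.*

(a) *If there is a tight in-cut at $p$, then $t\le I_q$. If there is a tight out-cut at $p$, then $t\le J_q$.*

(b) *$I_p+I_q-t\ge A(z)$ for all $z\in H^\circ$.*

**Proof.** (a) Let $S$ be the bond of a tight in-cut at $p$, and let $T=S\cup X_0\cup H^\circ$. Then
$$\mathrm{in}_0(S)+g\le \mathrm{in}(S)=A(S)\le\mathrm{in}(T)\le \mathrm{in}_0(S)+f_0.$$
So $g\le f_0$, that is, $t\le I_q$. For an out-cut, use $Y_0$ to obtain $f\le g_0$.

(b) Let $T$ be the union of $H^\circ$, $X_0$, and the counterpart of $X_0$ for $p$. Then $A(z)\le\mathrm{in}(T)\le(I_q-f)+(I_p-g)$. □

**Lemma 7.** *Let $z$ be the witness of a tight cut at $q$.*

(a) *For an in-cut, $I_q\le A(z)$, and one of the following holds:*

1. *$z\in H_j^\circ$ and $t_j\ge I_q$, for some $j\in\{0,1,2\}$;*
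2. *$I_q=A(z)$ and $B(z)\le J_q$;*
3. *$z\in H_j^\circ$ and $B(z)\le\min\{t_j,J_q\}$, for some $j\in\{0,1,2\}$.*

(b) *For an out-cut, either $z\in H_j^\circ$ and $t_j\ge J_q$ for some $j\in\{0,1,2\}$, or $J_q=B(z)\le I_q$.*

**Proof.** Let $S$ be the bond of the cut, and put $X=X_0\cup X_1\cup X_2$ and $Y=Y_0\cup Y_1\cup Y_2$. By (2.1), $z\in X$ implies $I_q\ge A(z)$, and $z\in Y$ implies $J_q\ge B(z)$. Note that $q\in X\cap Y$. If $z\neq q$, let $j$ be the index with $z\in H_j^\circ$.

(a) We have $I_q\le\mathrm{in}(S)=A(z)$. If $z\notin Y$, then $z$ belongs to $W=(S\cap H_j^\circ)\setminus Y_j$. An arc entering $W$ belongs to $H_j$, and it enters $S$ or leaves $Y_j$. By (3.2),
$$A(z)\le\mathrm{in}(W)\le\mathrm{in}_j(S)+g_j=A(z)-I_q+t_j,$$
which gives 1. If $z\in X\cap Y$, then 2 holds. If $z\in Y\setminus X$, then $B(z)\le\mathrm{out}(Y_j\setminus X_j)\le g_j+f_j$, which gives 3.

(b) We have $J_q\le B(z)$. If $z\notin X$, then
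$$B(z)\le\mathrm{out}\big((S\cap H_j^\circ)\setminus X_j\big)\le\mathrm{out}_j(S)+f_j=B(z)-J_q+t_j.$$
If $z\in X\setminus Y$, then $J_q\le B(z)\le A(z)\le\mathrm{in}(X_j\setminus Y_j)\le t_j$. If $z\in X\cap Y$, then $J_q=B(z)\le A(z)\le I_q$. □

Call $0,I_q,J_p$ the *forward symbols* and $0,J_q,I_p$ the *backward symbols*. Let $i\in\{1,2\}$. The symbol $I_q$ is *attached* to $H_i$ if $I_q\notin\mathbb Z$ and some tight in-cut at $q$ has its witness in $H_i^\circ$. Attachment of $J_q$ is defined in the same way with out-cuts, and attachment of $I_p,J_p$ symmetrically. The symbol $0$ is always attached. As $B(z)\ge A(z)-1$, Lemma 7 gives
$$J_q\text{ attached to }H_i\ \Longrightarrow\ t_i\ge J_q, \tag{3.3}$$
$$I_q\text{ attached to }H_i\ \Longrightarrow\ t_i\ge I_q\ \text{ or }\ \lfloor I_q\rfloor\le\min\{t_i,J_q\}. \tag{3.4}$$

A *tie* of $H_i$ is a formal sum $\varphi=\alpha+\beta$ of a forward symbol and a backward symbol, both attached to $H_i$, such that $t_i-\varphi\in\mathbb Z$. The ties $I_q$, $J_q$ and $I_q+J_q$ are said to be *at $q$*, and similarly for $p$. The only other candidates are $0$, $I_p+I_q$ and $J_p+J_q$.

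**Lemma 8.** *Let $i\in\{1,2\}$.*

(a) *If $I_q$ occurs in a tie of $H_i$ at $q$, then $t_i\ge I_q$. The same holds for $J_q$.*

(b) *$J_p+J_q$ is not a tie of $H_i$.*

(c) *If $I_p+I_q$ is a tie of $H_i$, then $t_i=t$.*

**Proof.** (a) For $J_q$, use (3.3). If the tie is $I_q$, then $t_i\ge\lfloor I_q\rfloor$ by (3.4) and $t_i-I_q\in\mathbb Z$, so $t_i\ge I_q$. Suppose that the tie is $I_q+J_q$ and $t_i<I_q$. By (3.3) and (3.4), the integer $k=I_q+J_q-t_i$ satisfies $\lfloor I_q\rfloor\le J_q<k\le I_q$, which is impossible.

(b) If it were a tie, (3.3) and Lemma 6(a) would give $J_q\le t_i\le t\le J_q$. Then $J_p\in\mathbb Z$, although $J_p$ is attached.

(c) By (3.4) and Lemma 6(a), $\lfloor I_q\rfloor\le t_i\le t\le I_q$, and likewise for $p$. So $t_i,I_p,I_q$ have the same integer part $k$. The integer $I_p+I_q-t_i$ is less than $k+2$, and hence at most $k+1$. As $I_q$ is attached, some $z\in H_i^\circ$ has $A(z)\ge k+1$. Lemma 6(b) now gives $I_p+I_q-t\ge k+1$, so $t\le t_i$. □

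### 3.2. Proof of Claim 3

**Reduction to the ties.** For forward symbols $\alpha$ and backward symbols $\beta$, define the integers
$$\hat f=\psi(f),\quad \hat g=\psi^*(g),\quad \hat t=\hat f+\hat g,\quad \hat\alpha=\hat f-\psi(f-\alpha),\quad \hat\beta=\hat g-\psi^*(g-\beta).$$
Then $\hat0=0$. If two symbols of the same direction differ by an integer, their hats differ by that integer. For $\varphi=\alpha+\beta$, put $\hat\varphi=\hat\alpha+\hat\beta$. By (2.3), whether or not the symbols are attached,
$$\hat t-\hat\varphi=t-\varphi\qquad\text{whenever }t-\varphi\in\mathbb Z. \tag{3.5}$$

We show that it suffices to find integers $\hat t_1,\hat t_2$ with
$$\hat t_1+\hat t_2=\hat t,\qquad \hat t_i-\hat\varphi=t_i-\varphi\quad\text{for every tie }\varphi\text{ of }H_i,\ i=1,2. \tag{3.6}$$
Given such integers, let $\hat f_1=\hat t_1$, $\hat g_1=0$, $\hat f_2=\hat f-\hat t_1$ and $\hat g_2=\hat g$, so that $\hat f_i+\hat g_i=\hat t_i$. For the symbols attached to $H_i$, prescribe
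$$\psi_i(f_i-\alpha)=\hat f_i-\hat\alpha,\qquad \psi_i^*(g_i-\beta)=\hat g_i-\hat\beta .$$
Two prescriptions of the same direction are consistent, by the remark on integer differences. A forward and a backward prescription concern the same class modulo $\mathbb Z$ of arguments of $\psi_i$ exactly when $\alpha+\beta$ is a tie. They are then consistent by (3.6). So the prescriptions extend to a rounding map $\psi_i$.

By (3.2) and its analogues, the values of a tight forward cut in the two pieces have the form $f_i-\alpha+k$ and $f_{3-i}$, where $k\in\mathbb Z$ and $\alpha$ is attached to $H_i$. Here we take $\alpha=0$ if the witness is not in $H^\circ$, or if the relevant symbol is an integer. The two rounded values sum to
$$\hat f-\hat\alpha+k=\psi(f-\alpha+k),$$
as required. Likewise, the rounded values of a tight backward cut sum to $\hat g-\hat\beta+k=\psi^*(g-\beta+k)$.

**Shifts.** Call $H$ *free* if $J_q\notin\mathbb Z$, there is no tight cut at $p$, and every tight out-cut at $q$ has its witness in $H^\circ$.

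If $H$ is free, every tight backward cut has $\beta=J_q$ in the computation above. Moreover, the only backward symbols that can be attached are $0$ and $J_q$, and they do not differ by an integer. The reduction to (3.6) therefore remains valid after adding one arbitrary integer to each of $\hat g$, $\hat J_q$ and $\hat t$. We call this a *shift*. We shall use the implication
$$J_q\notin\mathbb Z\ \text{ and }\ t>\max\{I_q,J_q\}\ \Longrightarrow\ H\text{ is free}. \tag{3.7}$$
Indeed, Lemma 6(a) excludes tight cuts at $p$. Also $t_0<J_q$ by (3.1), so Lemma 7(b) places the witness of each tight out-cut at $q$ in $H^\circ$.

It remains to solve (3.6), possibly after a shift.

**Case 1: some piece, say $H_2$, has $t_2\in\mathbb Z$ and no tie at $p$ or at $q$.** Take $\hat t_2=t_2$ and $\hat t_1=\hat t-t_2$. The conditions for $H_1$ follow from (3.5). By Lemma 8, a nonzero tie of $H_2$ can only be $I_p+I_q$, and then $t_2=t$. In that event (3.5) gives $\hat t=t=\hat t_2$, and hence also the condition for this tie.

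Assume from now on that Case 1 does not apply. Nonzero attached symbols are positive, so Lemma 8(a) implies $t_1,t_2>0$. By Lemma 8(b) and (c), every nonzero tie is at a pole. A piece with no tie at a pole has no tie at all, since otherwise Case 1 would apply. If neither piece has a tie, (3.6) is trivial.

We claim that the nonzero ties of the two pieces are all at the same pole. If $I_q$ occurs in a tie, then $t>I_q$, so $I_p$ is not attached, by Lemma 6(a). Similarly, $J_q$ and $J_p$ cannot both occur in ties. So if there are ties at both poles, we may assume by symmetry that $I_q$ and $J_p$ occur. Then $t>I_q$ and $t>J_p$, and Lemma 6(a) excludes every tight backward cut. Since $I_q$ is attached, there is a tight forward cut. This contradicts Lemma 4.

We may thus assume that all nonzero ties are at $q$. Write $I=I_q$ and $J=J_q$.

**Case 2: only one piece, say $H_1$, has ties.** It suffices to choose $\hat t_1$ and put $\hat t_2=\hat t-\hat t_1$. If there is a single tie $\varphi$, take $\hat t_1=\hat\varphi+t_1-\varphi$.

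Otherwise, since nonzero attached symbols are not integers, the set of ties is $\{I,J\}$ or $\{0,I+J\}$. By Lemma 8(a), $t>t_1\ge\max\{I,J\}$, so $H$ is free by (3.7). In the first case, shift so that $\hat I-\hat J=I-J$, and take $\hat t_1=\hat I+t_1-I$. In the second, shift so that $\hat I+\hat J=I+J$, and take $\hat t_1=t_1$.

**Case 3: both pieces have ties at $q$.** We first treat the situation
$$I,J\notin\mathbb Z\quad\text{and, up to renumbering,}\quad t_1=I,\ t_2=J. \tag{3.8}$$
Here $H$ is free by (3.7). By (3.5), $\hat t=\hat I+\hat J$, and shifts preserve this equation. If $I-J\in\mathbb Z$, shift so that $\hat I-\hat J=I-J$. Neither piece can have the tie $0$ or $I+J$. Hence $\hat t_1=\hat I$ and $\hat t_2=\hat J$ satisfy (3.6).

Three subcases cover Case 3.

*(a) $I$ occurs in a tie of one piece and $J$ in a tie of the other.* Lemma 8(a) and (3.1) give (3.8).

*(b) The only nonzero tie of each piece is $I$.* Then $t_1,t_2\ge I$ and $I\notin\mathbb Z$. There is a tight forward cut, and Lemma 6(a) excludes tight in-cuts at $p$. By Lemma 4, there is a tight out-cut at $q$. Apply Lemma 7(b) to it.

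If $J$ were an integer with $J\le I$, then $t\ge2I>I+J$, contrary to (3.1). Hence $t_j\ge J$ for some $j$. As $t>I$, (3.1) excludes $j=0$, and it then forces $t_j=J$ and $t_{3-j}=I$. Since $t_j-I\in\mathbb Z$, we have $J\notin\mathbb Z$. So (3.8) holds.

*(c) The only nonzero tie of each piece is $J$.* Then $t_1,t_2\ge J>0$ and $J\notin\mathbb Z$. By (3.1), $I\ge J$. There is a tight backward cut, and Lemma 6(a) excludes tight out-cuts at $p$. By Lemma 4, there is a tight in-cut at $q$. Let $z$ be its witness, and apply Lemma 7(a).

If $t_j\ge I$ for some $j$, then (3.8) follows as in (b). Otherwise $B(z)\le J$, and therefore
$$I\le A(z)\le\lfloor J\rfloor+1<J+1.$$
Thus $t<2J+1$. Since $t_1-J$ and $t_2-J$ are nonnegative integers, $t_1=t_2=J$.

We now show that $H$ is free. This is the only use of hypotheses (i)–(iii).

- Under (i), $A(z)\ge I>0$ implies $r(z)\ge2$. Hence $J\ge B(z)\ge1$ and $t=2J\ge J+1>I$. So (3.7) applies.
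- Under (ii), every tight out-cut has value 0. Since there is one at $q$, we get $J=0$. So this subcase does not occur.
- Under (iii), note that $H_1^\circ$ and $H_2^\circ$ contain witnesses and are nonempty. If $H_0^\circ$ were nonempty too, the 2-connected graph $G$ would have a $K_{2,3}$ minor. Hence $H_0^\circ=\emptyset$ and $p=s$, so there is no cut at $p$. By Lemma 7(b), every tight out-cut at $q$ has its witness in $H^\circ$.

Shift by the integer $\hat t-2\hat J$. After the shift $\hat t=2\hat J$. As $0$ is not a tie of either piece, $\hat t_1=\hat t_2=\hat J$ satisfies (3.6). This completes the proof of Claim 3. □

## 4. Consequences and nodes of type one

### 4.1. A description in the edge variables

Let $\mathcal A,\mathcal B$ be finite families of nonempty subsets of $V\setminus\{s\}$, with repetitions allowed. Call the pair *balanced* if each node lies in as many members of $\mathcal A$ as of $\mathcal B$.

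**Corollary 9.** *Under the hypotheses of Theorem 5, $P(G,r)$ is described by $x\ge0$ and the inequalities*
$$\sum_{S\in\mathcal A}x(\delta(S))+\sum_{S\in\mathcal B}x(\delta(S))\ \ge\ 2\sum_{S\in\mathcal A}\Big\lceil\frac{r(S)}2\Big\rceil+2\sum_{S\in\mathcal B}\Big\lfloor\frac{r(S)}2\Big\rfloor \tag{4.1}$$
*for all balanced pairs. Adding $x\le1$ gives $\mathrm{SNDP}(G,r)$.*

**Proof.** By Farkas' lemma, the projection of (2.1) is described by the nonnegative combinations in which $\pi$ cancels. Their multipliers form a rational cone, so integer multipliers suffice. These give exactly (4.1). □

The choice $\mathcal A=\mathcal B=\{S\}$ gives a cut inequality. For a partition $V_1,\dots,V_m$ of $V$ with $s\in V_m$, take $\mathcal A=\{V_1,\dots,V_{m-1}\}$ and $\mathcal B=\{V\setminus V_m\}$. When $r\equiv k$ is odd, (4.1) says that the edges between the classes have total value at least $m\lceil k/2\rceil-1$. This is the inequality of [3,5].

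**Corollary 10.** *Under the hypotheses of Theorem 5, the SNDP with integer bounds on the edge multiplicities can be solved in polynomial time, with types, bounds and rational weights encoded in binary.*

**Proof.** By the max-flow min-cut theorem, (2.1) says that a representing vector $y\ge0$ admits, for each $v\ne s$, an $s$–$v$ flow of value $A(v)$ and, separately, a $v$–$s$ flow of value $B(v)$. This gives a linear program of polynomial size. When an optimum exists, minimize the coordinates of $x$ lexicographically over the optimal solutions. The result is an extreme point of (2.2), and hence is integral. □

### 4.2. Sharpness

**Corollary 11.** *Let $G$ be any graph.*

(a) *Equation (2.2) holds for all bounds and all type vectors avoiding the value 1 if and only if $G$ is series–parallel.*

(b) *It holds for all bounds and all type vectors if and only if $G$ is outerplanar.*

*In both statements the root ranges over all nodes of maximum type.*

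**Proof.** Sufficiency is Theorem 5. For necessity we use two examples.

On $K_4$, take $r\equiv2$, $\ell\equiv0$ and $u\equiv1$. Let $x=1$ on the three edges at one node, and $x=\frac12$ on the opposite triangle. This point satisfies (1.2) with $\pi=0$. A survivable subgraph containing the first three edges needs two edges of the triangle. So $x$ is not in the right side of (2.2).

On $K_{2,3}$, with sides $\{s,q\}$ and $\{v_1,v_2,v_3\}$, let $q$ have type 1 and the other nodes type 2. Take $\ell\equiv0$ and $u\equiv2$. The point
$$x(sv_i)=\tfrac32,\qquad x(qv_i)=\tfrac12,\qquad \pi(q)=\tfrac12,\qquad\pi(v_i)=0$$
satisfies (1.2). Indeed, a set of $k$ nodes $v_i$ has cut value $2k$, and adding $q$ to it gives cut value $k+\frac32$. On the other hand, every survivable vector satisfies
$$x(\delta(q))+\sum_{i=1}^3x(\delta(v_i))\ge8.$$
This is clear if $x(\delta(q))\ge2$. If $x(\delta(q))=1$, with $x(qv_i)=1$, then the cut of $\{q,v_i\}$ forces $x(\delta(v_i))\ge3$. The point above has left side $15/2$, so (2.2) fails.

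Now let $G$ have one of these graphs as a minor. Use the bounds to fix $x=4$ on the edges inside the branch sets, and $x=0$ on all other edges that do not represent edges of the minor. Put the type and the $\pi$-value of each node of the minor on one node of its branch set, and put zero elsewhere. Sets that split a branch set satisfy (1.2), since their cut value is at least 4. The other inequalities are those of the minor, or are trivial. Survivable vectors within these bounds restrict to survivable vectors of the minor. So (2.2) fails for $G$. □

### 4.3. Unrestricted types

When type 1 occurs together with larger types, the standard passage from dynamic programming to extended formulations [16] still gives a description of the 0–1 polytope. It is much less explicit than (1.2). Let $\rho=\max_{v\ne s}r(v)$. We may assume that $1\le\rho\le|E|$, since otherwise the polytope is a cube or is empty.

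**Proposition 12.** *For every series–parallel graph $G$ and every such $r$, $\mathrm{SNDP}(G,r)$ is a linear image of a polytope with $O((|V|+|E|)\rho^4)$ variables and constraints, which can be constructed in polynomial time.*

**Proof.** Complete and decompose $G$ as in Section 2.2, fixing $x=0$ on the added edges. For a 0–1 vector $x$ and a piece $H$ with poles $p,q$, let $m$ be the minimum capacity of an edge cut of $H$ separating $p$ from $q$. Thus $m=x(e)$ for an edge, $m=m_1+m_2$ for a parallel piece, and $m=\min\{m_1,m_2\}$ for a series piece.

Define $(a,b)$ from the top down, starting with $(\infty,0)$ for $G$:

- for a parallel piece, $(a_i,b_i)=(a+m_{3-i},\,b+m_{3-i})$;
- for a series piece, $(a_1,b_1)=(a,\min\{m_2,b\})$ and $(a_2,b_2)=(\min\{a,m_1\},b)$.

By induction, every bond containing $q$ but not $p$ has cut capacity at least $b$ outside $H$. Moreover, some set containing $q$ and avoiding $H^\circ\cup\{p,s\}$ has cut capacity exactly $b$ outside $H$. In the series step, with middle node $v$, the two terms in $b_1$ correspond to $q$ lying outside or inside the set. For $b_2$, note that a bond containing $q$ but not $v$ cannot contain $p$. The symmetric statements hold for $a$ if $p\ne s$, and $a=\infty$ if $p=s$.

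We claim that $x$ is survivable if and only if $m(G)\ge r(s')$ and every series piece, with middle node $v$, satisfies
$$m_1+m_2\ge r(v),\qquad a+m_2\ge r(H_1^\circ\cup\{v\}),\qquad m_1+b\ge r(H_2^\circ\cup\{v\}). \tag{4.2}$$
Each finite left side is the cut capacity of a set that avoids $s$ and contains the nodes on the right. So the conditions are necessary.

Conversely, as in Lemma 3, it suffices to check (1.1) for a bond $S$. Let $z\in S$ have maximum type. If $z=s'$, use $m(G)\ge r(s')$. Otherwise, take the smallest piece $H$ with $z\in H^\circ$ whose poles are not both in $S$. It is a series piece, and either $z=v$, or $z\in H_i^\circ$ and both poles of $H_i$ lie in $S$. The first, second or third inequality of (4.2) now gives $x(\delta(S))\ge r(z)$, according as $S$ contains neither pole, $p$, or $q$.

The recursions and conditions remain valid when all values are truncated at $\rho$. A configuration of a composite piece is then a tuple $(a,b,m_1,m_2)\in\{0,\dots,\rho\}^4$, and that of an edge is a tuple $(a,b,x(e))$. Introduce a nonnegative variable for each configuration that meets the conditions on its piece, including $(a,b)=(\rho,0)$ for $G$. Require total mass 1 at $G$. For every other piece, require that it and its parent induce the same distribution of its triple $(a,m,b)$.

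Sampling configurations from the top of the decomposition tree downwards expresses any solution as a convex combination of consistent choices of configurations. These choices correspond exactly to the survivable 0–1 vectors. Mapping a solution to the expected values of the $x(e)$ therefore gives $\mathrm{SNDP}(G,r)$. □

## 5. Concluding remarks

On series–parallel graphs, one free variable for each node other than the root accounts for all odd types, provided that no type equals 1. The resulting system contains the theorem of Kerivin and Mahjoub as the case $\pi=0$. The same system handles all types on outerplanar graphs.

Two questions remain open. The first is to find an equally simple system for series–parallel graphs in which type 1 occurs together with larger types. Corollary 11 shows that (1.2) is insufficient there, and Proposition 12 gives only a dynamic programming formulation. The second is to determine which balanced pairs in (4.1) define facets.

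## References

[1] M. Baïou, A.R. Mahjoub, Steiner 2-edge connected subgraph polytopes on series–parallel graphs, SIAM J. Discrete Math. 10 (1997) 505–514.

[2] M. Barbato, R. Grappe, M. Lacroix, E. Lancini, On k-edge-connected polyhedra: box-TDIness in series–parallel graphs, in: Combinatorial Optimization (ISCO 2020), Springer, 2020.

[3] S. Chopra, The k-edge connected spanning subgraph polyhedron, SIAM J. Discrete Math. 7 (1994).

[4] M. Didi Biha, H. Kerivin, A.R. Mahjoub, On the polytope of the (1,2)-survivable network design problem, SIAM J. Discrete Math. 22 (2008) 1640–1666.

[5] M. Didi Biha, A.R. Mahjoub, k-edge connected polyhedra on series–parallel graphs, Oper. Res. Lett. 19 (1996) 71–78.

[6] M. Didi Biha, A.R. Mahjoub, Steiner k-edge connected subgraph polyhedra, J. Combin. Optim. 4 (2000) 131–144.

[7] R.J. Duffin, Topology of series–parallel networks, J. Math. Anal. Appl. 10 (1965) 303–318.

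[8] D. Eppstein, Parallel recognition of series–parallel graphs, Inform. and Comput. 98 (1992) 41–55.

[9] A. Frank, On the orientation of graphs, J. Combin. Theory Ser. B 28 (1980) 251–261.

[10] A. Frank, T. Király, Z. Király, On the orientation of graphs and hypergraphs, Discrete Appl. Math. 131 (2003) 385–400.

[11] D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957) 1073–1082.

[12] M.X. Goemans, Arborescence polytopes for series–parallel graphs, Discrete Appl. Math. 51 (1994) 277–289.

[13] H. Kerivin, A.R. Mahjoub, On survivable network polyhedra, Discrete Math. 290 (2005) 183–210.

[14] T.L. Magnanti, S. Raghavan, Strong formulations for network design problems with connectivity requirements, Networks 45 (2005) 61–79.

[15] A.R. Mahjoub, Two-edge connected spanning subgraphs and polyhedra, Math. Programming 64 (1994) 199–208.

[16] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper. Res. 38 (1990) 127–138.

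[17] C.St.J.A. Nash-Williams, On orientations, connectivity and odd-vertex-pairings in finite graphs, Canad. J. Math. 12 (1960) 555–567.

[18] A. Prodon, T.M. Liebling, H. Gröflin, Steiner's problem on two-trees, Technical Report, École Polytechnique Fédérale de Lausanne, 1985.

[19] S. Raghavan, Low-connectivity network design on series–parallel graphs, Networks 43 (2004) 163–176.

[20] J.A. Wald, C.J. Colbourn, Steiner trees, partial 2-trees, and minimum IFI networks, Networks 13 (1983) 159–167.

[21] P. Winter, Generalized Steiner problem in series–parallel networks, J. Algorithms 7 (1986) 549–566.
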